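# Limits of Whole-Network Tomography under Partial Observations over Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matta and Sayed showed that the outputs of a fixed fraction of the agents in an adaptive diffusion network reveal how those agents are linked. We ask when the outputs reveal the *whole* network, including the links between unobserved agents. The data are Gaussian, the graph is Erdős–Rényi with $N$ agents and mean degree $d\asymp N^\alpha$, $0<\alpha<1$, and $K\asymp N^\beta$ agents are observed. If $K$ is polynomially smaller than $\sqrt{Nd}$, then for every symmetric combination policy and every step-size, finding even a positive fraction of the links takes stretched-exponential observation time. For the Laplacian rule with known parameters, this barrier is sharp in the exponent. Above it, we determine the observation time needed for exact recovery up to a factor $N^{o(1)}$, including its dependence on the step-size. The matching estimator is not computationally efficient.

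**Index Terms.** Diffusion networks, network tomography, latent agents, sample complexity, step-size.

## I. Introduction

In a cooperative network, the state of each agent carries traces of agents far away from it. An observer who records a few agents therefore learns something about the rest. How much can be learned, and how fast, matters both to those who wish to map a network and to those who wish to keep it private.

Matta and Sayed [1] studied tomography over partially observed diffusion networks. For connected Erdős–Rényi graphs and a class of symmetric policies, they proved that the exact correlations of a fixed fraction of the agents classify almost all interacting and non-interacting *observed* pairs correctly. They examined the effects of the step-size, the observed fraction and the interaction probability numerically. Here we enlarge the target to the entire graph and obtain limits in terms of these three parameters.

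### A. Related Work

Later work treated a bounded number of observed agents [2], and exact recovery with finitely many samples under degree concentration [3]; see the survey [4]. Chen, Wang and Shen [5] noticed that a difference of two lagged covariances gives the observed block of a symmetric combination matrix without bias. Our Lemma 1 extends their idea to higher powers. The target in [1]–[5] is the graph among the observed agents.

Hidden vertices can be identified from exact heat-equation data under a structural condition on the graph [6], and hidden leaders in consensus dynamics are considered in [7]. The closest work to ours is that of Anandkumar, Hassidim and Kelner [8], who reconstruct random graphs of bounded mean degree from delays along shortest and second shortest paths. They show that about $N^{11/12}$ participants suffice and that about $\sqrt N$ are needed.

The scale $\sqrt{Nd}$ also appears in the sketching of sparse matrices [9], where the sketching matrix is known and independent of the unknown matrix. Here the corresponding matrix is itself an unknown function of the graph. Finding it resembles the factorization of Gram matrices of sparse binary matrices [10] and the recovery of overlapping cliques [11]. The method of [10] needs at least as many observed as latent vertices.

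Theorem 1 uses a metric entropy argument of the kind that Mandache [12] applied to the instability of inverse problems. Lemma 6 is a form of the closure arguments familiar in random graph theory [13].

### B. Main Result

Assume Gaussian data and the scaling in the abstract. If $\beta<(1+\alpha)/2$, no polynomial observation time yields a positive fraction of the links, whatever the symmetric policy and the step-size $\mu$ (Theorem 1).

If $\beta>(1+\alpha)/2$, $\limsup K/N<1$, and the Laplacian rule with parameter $\lambda$ is used, the time needed to recover the whole graph is, up to a factor $N^{o(1)}$,

$$
\boxed{\,n^\star=\frac1\kappa\Big(1+\frac\mu\kappa\Big)^{4r+1}\Big(\frac NK\Big)^2 d^{\,2r+2}\,}\qquad \kappa=(1-\mu)\lambda,\quad r=\Big\lfloor\frac{1-\beta}{\alpha}\Big\rfloor+1 \tag{1}
$$

(Theorems 2 and 3). The parameters $\mu$ and $\lambda$ may vary arbitrarily with $N$. Unlike in [1], the observer knows $N$ and the other model parameters. This strengthens the lower bounds, and is an assumption of the upper bound.

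*Notation.* We write $J$ for an all-ones matrix, $\mathbf 1_R$ for the indicator vector of a set $R$, and $[Z]_\Omega$ or $Z_\Omega$ for a principal submatrix. Graph distance is $\rho(x,y)$, and $\mathcal B(x,k)$ is the ball of radius $k$ around $x$. Mutual information is $\mathbb I$ and Kullback–Leibler divergence is $D$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $X\prec X'$ if, for every $\epsilon>0$, $X\le N^\epsilon X'$ w.o.p., uniformly in all indices. Polynomially many such bounds hold simultaneously. Between matrices, $\prec$ is entrywise.

## II. The Problem

### A. The Diffusion Model

Let $G=[g_{xy}]$ be the adjacency matrix of an Erdős–Rényi graph on $N$ agents with link probability $p$. Let $d=Np$, and let $\mathcal L$ be the graph Laplacian. The outputs obey

$$
\boldsymbol y_t=A\boldsymbol y_{t-1}+\mu\boldsymbol x_t,\qquad \boldsymbol y_0=0,\qquad 0<\mu<1,
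$$

with independent standard Gaussian vectors $\boldsymbol x_t$. A *symmetric policy* assigns to $G$ a symmetric nonnegative matrix $A$ with row sums $1-\mu$. The *Laplacian rule* is

$$
A=(1-\mu)I-\theta\mathcal L,\qquad \theta=\kappa/d_{\max},\qquad 0<\lambda\le1,
$$

where $d_{\max}$ is one plus the maximum degree. Put $\omega=\mu+\kappa\le 1$ and $\eta=\kappa/\omega$.

For a pair $e=\{u,v\}$, let $z_e=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$. Define

$$
M=dI-\mathcal L,\qquad B=M-pJ=-\sum_e(g_e-p)z_ez_e^T. \tag{2}
$$

Then $B\mathbf 1=0$ and $B^k=M^k-d^kJ/N$ for $k\ge1$.

The matrix Bernstein inequality [14] states that a sum of independent centered symmetric $N\times N$ matrices $Z_i$, with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le v$, has norm at least $t$ with probability at most $2N\exp(-t^2/(2v+2Rt/3))$. For $d\asymp N^\alpha$ it gives

$$
\|B\|+\|G-pJ\|+\max_x|\deg x-d|\prec\sqrt d. \tag{3}
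$$

### B. Whole-Network Tomography

The observer records $Y=([\boldsymbol y_t]_\Omega)_{t\le n}$, where $\Omega$ is a fixed set of $K$ agents. The agents in the complement $\Omega'$ are *hidden*, and $\xi=K/N$.

An *estimate* is a graph on $N$ vertices, computed from $Y$, with at most $N^2p$ links. This is about twice the expected number. The estimate is *exact* if it equals $G$ after relabeling the hidden agents. It *misses* a subgraph $F$ of $G$ if the number of links that it shares with $F$, maximized over all relabelings and divided by $N^2p$, tends to zero in probability.

Except in Theorem 1, we work in the regime

$$
d\asymp N^\alpha,\quad K\asymp N^\beta,\quad 0<\alpha<1,\quad 0<\beta\le1,\quad\limsup\xi<1. \tag{4}
$$

The integer $r$ in (1) is the smallest radius at which a ball typically contains polynomially many observed agents. In particular, $\xi d^{r-1}=O(1)$. Note that $n^\star=\omega^{-1}\eta^{-4r-2}\xi^{-2}d^{2r+2}$.

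## III. Limits Caused by Partial Observations

The first result says that the outputs supply only polylogarithmically many bits per pair of observed agents.

**Theorem 1 (Square-root barrier).** *There is an absolute constant $C$ such that, for every symmetric policy and every step-size,*

$$
\boxed{\,\mathbb I(G;Y)\le CK^2\ln^2(2nK)\,\ln\big(2\min\{n,1/\mu\}\big)\,} \tag{5}
$$

*If $d\ge\ln N$, $p\to0$, and the right-hand side is $o(N^2p\ln(1/p))$, then every estimate misses $G$. In regime (4), this is the case when $\beta<(1+\alpha)/2$ and $n\le\exp(N^{(1+\alpha-2\beta)/3})$.*

*Proof:* See Appendix A.

A second limit comes from the weak influence of a link that lies far from $\Omega$. Let $U$ be the set of agents at distance at least $r$ from $\Omega$.

**Theorem 2 (Necessary observation time).** *Assume (4) and the Laplacian rule, with arbitrary sequences $\mu$ and $\lambda$. If $n\le N^{-\delta}n^\star$ for a fixed $\delta>0$, then every estimate misses $G_U$. With probability tending to one, $G_U$ contains a positive fraction of all links, and a fraction $1-o(1)$ if $(1-\beta)/\alpha$ is not an integer. In particular, the probability of exact recovery tends to zero.*

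*Proof:* See Appendix B.

## IV. Exact Tomography of the Whole Network

**Theorem 3 (Achievability).** *Assume (4), $\beta>(1+\alpha)/2$, and the Laplacian rule, with arbitrary sequences $\mu$ and $\lambda$. If $n\ge N^\delta n^\star$ for a fixed $\delta>0$, then an observer who knows the model parameters can compute an estimate that is exact w.o.p.*

The rest of this section and Appendices C–F assume (4), $\beta>(1+\alpha)/2$ and the Laplacian rule. We identify each agent $v$ by its *signature* $S_v=\Omega\cap\mathcal B(v,r)$, and then test pairs of signatures for a link.

Put $s=\xi d^r=O(d)$ and $\sigma^2=d^{2r}/N$. The hypothesis on $\beta$ gives $(2r-1)\alpha<1$, and makes $d\sigma^2/s^2=Nd/K^2$ polynomially small. Hence we can choose an even integer $L\asymp N^{\epsilon_0}$, with $0<\epsilon_0<\delta/4$, such that

$$
\frac1s,\quad\frac1d,\quad\frac{d^{2r-1}}N,\quad\frac{\sigma^2}s,\quad\frac{d\sigma^2}{s^2}\quad\text{are all } O(L^{-100}). \tag{6}
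$$

### A. Random Groups

Let $X_1,\dots,X_L$ be independent random sets, called *groups*, each containing every agent independently with probability $q$, where $(1-q)^L=1-\xi$. Put $b=qd^r\asymp s/L$.

The union of the groups has exactly $K$ elements with probability at least $1/(N+1)$. Conditioning on this event therefore preserves statements that hold w.o.p. Since the agents are exchangeable, we may identify the union with $\Omega$. Given $\Omega$, the observer draws the group memberships from their conditional law.

### B. The Three Stages

**Lemma 1 (Estimating powers).** *Fix integers $k,m_0\ge1$, and suppose that $n\omega\ge d$. There is a matrix $\hat P_k$, computed from $Y$, such that for unit vectors $f,g$ independent of the inputs $\boldsymbol x_t$,*

$$
\big|f^T\big(\hat P_k-(\eta/d_{\max})^k[\mathcal L^k]_\Omega\big)g\big|\prec(n\omega)^{-1/2}+(\eta/d)^{m_0}.
$$

*Proof:* See Appendix D.

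**Lemma 2 (Finding the agents).** *From the groups and the matrices $[\mathcal L^k]_\Omega$, $k\le2r$, one can w.o.p. compute a list of sets $\hat S_v$, one for each agent $v$, with $|\hat S_v\triangle S_v|\le4\sqrt L$. The sets of the observed agents carry their labels.*

*Proof:* See Appendix E.

**Lemma 3 (Testing the links).** *For $u\ne v$ and $1\le a\le L/2$, let*

$$
Z_a(u,v)=b^{-2}\,\mathbf 1_{S_u\cap X_{2a-1}}^T\,B^{2r+1}\,\mathbf 1_{S_v\cap X_{2a}}.
$$

*W.o.p., $|Z_a(u,v)-g_{uv}|\le1/3$ for at least $80\%$ of the indices $a$.*

*Proof:* See Appendix F.

*Proof of Theorem 3:* For large $m_0$, the error in Lemma 1 is $\prec N^{-\delta/2}\eta^{2r+1}\xi d^{-r-1}$. Taking $k=1$ gives the entries of $\mathcal L_\Omega/d_{\max}$ with error $o(d^{-2})$. Since $\Omega$ contains a link w.o.p., this determines the integer $d_{\max}$.

For $k\le2r$, the error in each entry of $[\mathcal L^k]_\Omega$ is then $\prec N^{-\delta/2}\xi d^{r-1}$, so rounding recovers these integer matrices. We also obtain an estimate of $[B^{2r+1}]_\Omega$ whose error in any given pair of unit directions is $\prec N^{-\delta/2}s$.

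Apply Lemma 2, and evaluate $Z_a(u,v)$ with the estimated matrix and the estimated signatures. For all but $8\sqrt L\ln N$ indices $a$, the estimated and true signatures agree on the two groups, because each agent lies in at most $\ln N$ groups w.o.p. For these indices, the error in $Z_a$ is $\prec N^{-\delta/2}s/b=O(N^{-\delta/4})$.

Declare $u$ and $v$ linked when most of the computed values exceed $1/2$. By Lemma 3, all decisions are correct w.o.p. ∎

## V. Illustrative Examples

### A. A Fixed Observed Fraction

In the setting of [1], the quantities $\xi,\mu,\lambda$ are constant, so $r=1$ and $n^\star\asymp d^4$. By Lemma 1 with $k=1$, the observed subnet can be recovered from $d^2N^\delta$ samples. Between these two scales, the observer knows that subnet exactly but misses the graph on the hidden agents. Beyond $d^4N^\delta$, the observer knows the whole network.

### B. Degree of Observability

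For fixed $\mu,\lambda$ and $\beta>(1+\alpha)/2$, the optimal exponent of $n$ is

$$
2(r+1)\alpha+2(1-\beta)<2+2\alpha.
$$

It jumps by $2\alpha$ whenever $r$ increases. For $\alpha=1/4$, the necessary observation time is:

| Range of $\beta$ | Observation time |
|---|---|
| $3/4<\beta\le1$ | $N^{3-2\beta+o(1)}$ |
| $5/8<\beta\le3/4$ | $N^{7/2-2\beta+o(1)}$ |
| $\beta<5/8$ | at least $\exp(N^{c})$, with $c=c(\beta)>0$ |

The exponent does not diverge as the barrier is approached from above. For fixed $\mu,\lambda$ and off the critical line, either $N^4$ samples suffice or no polynomial number does.

### C. Role of the Step-Size

For $\mu\le\kappa$, we have $n^\star\asymp\lambda^{-1}\xi^{-2}d^{2r+2}$, which does not depend on $\mu$. Slow adaptation therefore gives no protection at the level of exponents. Above the barrier, with $\lambda$ fixed and $\mu=N^{-5}$, the whole graph is exposed within a vanishing fraction of the adaptation time $1/\mu$.

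For $\mu\gg\kappa$, the factor $(\mu/\kappa)^{4r+1}$ appears. The protection given by a relatively large step-size thus grows with the depth of the hidden agents.

## VI. Concluding Remarks and Open Issues

For Gaussian data, polynomial degrees and the Laplacian rule, the number of agents that must be observed to recover the whole network in polynomial observation time has the same exponent as the square root of the number of links. Above this barrier, the optimal time is given by (1).

The results do not cover the line $\beta=(1+\alpha)/2$. They do not resolve subpolynomial factors, and so do not distinguish between two constant step-sizes. The lower bounds use Gaussianity. It remains to extend Theorem 3 to the Metropolis rule and to unknown $N$, and to decide when its search over subsets can be replaced by a polynomial-time algorithm.

## Appendix A: Proof of Theorem 1

If $\Sigma,\Sigma'\succeq\nu I$, then

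$$
D\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)\le\|\Sigma'-\Sigma\|_F^2/(2\nu^2), \tag{7}
$$

because the two directed divergences sum to $\frac12\operatorname{tr}[(\Sigma'-\Sigma)\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}]$. We also need a form of Fano's inequality.

**Lemma 4.** *Let $d\ge\ln N$ and $p\to0$. Let $\mathcal Z$ be a function of $G$ that determines a set $U$, and given which the links within $U$ are independent with probability $p$. If $\mathbb I(G_U;Y\mid\mathcal Z)=o(N^2p\ln(1/p))$, then every estimate misses $G_U$.*

*Proof:* Consider the event that some relabeling of the estimate shares at least $\epsilon N^2p$ links with $G_U$. If $Y$ and $G_U$ were independent given $\mathcal Z$, its probability would be at most

$$
\pi_0=N!\,2^{N^2p}p^{\epsilon N^2p}\le\exp\big(-N^2p(\epsilon\ln(1/p)-2)\big).
$$

By data processing, its true probability is at most $(\mathbb I(G_U;Y\mid\mathcal Z)+\ln2)/\ln(1/\pi_0)$, which tends to zero. ∎

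Let $\mathcal S$ be the $n\times n$ unit delay matrix, and let $\Pi$ select the observed coordinates. Then $Y/\mu=\Pi(I-\mathcal S\otimes A)^{-1}\boldsymbol x$, where $\boldsymbol x$ stacks the inputs. Its covariance is at least $I/4$, and its block at times $(t+k,t)$ is $\sum_{l=0}^{t-1}[A^{k+2l}]_\Omega$. Only powers up to $2n$ occur.

Write $[A^k]_{ij}=\int x^k\,d\nu_{ij}(x)$, where the spectral measure $\nu_{ij}$ has total variation at most one and is supported in $|x|\le1-\mu$. Cut $[-1,1]$ at the points $\pm(1-2^{-l})$, $0\le l\le\lceil\log_2n\rceil$. Only $O(\ln(2\min\{n,1/\mu\}))$ of the pieces meet $|x|\le1-\mu$.

For a piece with center $c$ and half-length $h$, the complex disc $|x-c|\le2h$ lies in $|x|\le1+1/(2n)$. By Cauchy's estimate, for $k\le2n$ the coefficient of $((x-c)/h)^l$ in $x^k$ is $O(2^{-l})$.

Set $m=\lceil3\log_2(2nK)\rceil$. For each relevant piece, each $l<m$ and each $i,j\in\Omega$, round the integral of $((x-c)/h)^l$ against $\nu_{ij}$ over the piece to a multiple of $2^{-m}$. Call the resulting list $\Theta$. Its entropy is bounded by the right-hand side of (5).

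For two graphs with the same $\Theta$, the entries $[A^k]_{ij}$, $k\le2n$, differ by $O(2^{-m}\ln 2n)$. Their covariance matrices therefore differ by $O(n^2K2^{-m}\ln2n)=O(1)$ in Frobenius norm. By (7) and convexity of the divergence, $\mathbb I(G;Y\mid\Theta)=O(1)$. This proves (5). Lemma 4, with $U$ the set of all agents, gives the remaining claims. ∎

## Appendix B: Proof of Theorem 2

*The set $U$.* A breadth-first search from $\Omega$ finds $U$ without inspecting any pair within $U$. Thus Lemma 4 applies, with $\mathcal Z$ consisting of $U$ and all link variables having an endpoint outside $U$.

For $r=1$, we have $U=\Omega'$. For $r\ge2$, w.o.p. $O(Kd^{r-2})=O(1/p)$ agents lie within distance $r-2$ of $\Omega$. Every other agent then belongs to $U$ independently, with probability bounded away from zero. So $|U|\asymp N$, and $G_U$ contains a positive fraction of the links. If $(1-\beta)/\alpha$ is not an integer, only $O(Kd^{r-1})=o(N)$ agents lie outside $U$, and they meet $o(Nd)$ links.

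*The effect of one link.* Fix a graph satisfying (3) and a non-link $e=\{u,v\}\subset U$, with neither endpoint of maximum degree. Adding $e$ leaves $\theta$ unchanged. Write $A=aI+\theta M$, where $a=1-\mu-\theta d$ satisfies $1-|a|\ge\omega/2$. Put $\mathcal F=\theta(I-a\mathcal S)^{-1}\mathcal S$. Then

$$
\|\mathcal F\|=O(\eta/d),\qquad\|\mathcal F\|_F^2\le\frac{n\theta^2}{1-a^2}=O(n\omega\eta^2/d^2).
$$

Applying the invertible filter $(I-a\mathcal S)/\mu$ to each observed stream gives $\Pi\mathcal G\boldsymbol x$, where $\mathcal G=(I-\mathcal F\otimes M)^{-1}$. Since $\|\mathcal F\otimes M\|=O(1)$, the filtered covariance is bounded below by a constant multiple of $I$, with or without $e$.

On $\mathbb R^n\otimes\mathbf 1^\perp$, we have $\mathcal G=\sum_m\mathcal F^m\otimes B^m$, which has norm at most $2$. Let $Z=I_n\otimes z_e$. By the matrix inversion lemma, adding $e$ replaces $\mathcal G$ by

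$$
\mathcal G-\mathcal GZ\,\mathcal C\,Z^T\mathcal G,\qquad\mathcal C=\mathcal F(I+Z^T\mathcal GZ\mathcal F)^{-1}.
$$

Here $\|\mathcal C\|_F\le2\|\mathcal F\|_F$ and $\|\mathcal C\|\le1$.

Because $e\subset U$, the vector $B^mz_e=M^mz_e$ vanishes on $\Omega$ for $m<r$. Hence $\|\Pi\mathcal GZ\|$ and $\|\Pi\mathcal G\mathcal G^TZ\|$ are at most $h_u+h_v$, where

$$
h_u=\sum_{m\ge r}(m+1)\|\mathcal F\|^m\,\big\|[B^m\mathbf 1_{\{u\}}]_\Omega\big\|.
$$

Expanding the new covariance shows that it differs from the old one by $O(\|\mathcal F\|_F(h_u+h_v)^2)$ in Frobenius norm.

Since $\sum_u\|[B^m\mathbf 1_{\{u\}}]_\Omega\|^2\le K\|B\|^{2m}$, Minkowski's inequality gives $\sum_uh_u^2\prec K(\eta^2/d)^r$. So all but $o(N)$ agents satisfy $h_u^2\le N^{\delta/4}\xi(\eta^2/d)^r$. Let $P_G$ denote the law of $Y$ given $G$. If both endpoints satisfy this bound, (7) gives

$$
D(P_{G+e}\|P_G)=O(N^{\delta/2}n/n^\star)\le1. \tag{8}
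$$

The expected number of agents of maximum degree is also $o(N)$. Indeed, the standardized degrees of any $k$ fixed agents converge to independent normal variables, so a given agent has maximum degree with probability at most $1/k+o(1)$. Thus the expected number of non-links in $U$ that violate (8) is $o(N^2)$.

*Summing over links.* The link variables in $U$ are conditionally independent. Hence $\mathbb I(G_U;Y\mid\mathcal Z)$ is at most the sum, over these variables, of the information that $Y$ gives about one of them when all the others are known. Each term is at most the binary entropy $h_2(p)$, and also at most $pD(P_{G+e}\|P_{G-e})$. Therefore

$$
\mathbb I(G_U;Y\mid\mathcal Z)\le\frac1{1-p}\,\mathbb E\!\!\sum_{e\subset U,\ g_e=0}\!\!\min\{h_2(p),\,pD(P_{G+e}\|P_G)\}\le o(N^2)h_2(p)+N^2p.
$$

This is $o(N^2p\ln(1/p))$, and Lemma 4 completes the proof. ∎

## Appendix C: Random Graph Estimates

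**Lemma 5.** *For fixed $k\ge1$, the number of paths of length $k$ between two given agents, and the number of cycles of length $k$ through a given agent, are $\prec1+d^k/N$. Moreover, with $\rho=\rho(x,y)$,*

$$
[G^k]_{xy}\prec d^{\lfloor(k-\rho)/2\rfloor}+d^k/N, \tag{9}
$$

$$
|[B^k]_{xy}|\prec d^{(k-\rho)/2}+d^{k/2}N^{-1/2}. \tag{10}
$$

*Proof:* In a fixed moment of the path or cycle count, add the copies one at a time. A copy either lies in the union of its predecessors, which leaves $O(1)$ choices, or brings $j\ge1$ new links and at most $j-1$ new vertices, which contributes $O(N^{j-1}p^j)=O(d^k/N)$. Markov's inequality gives the first claim.

A closed walk consists of a link traversed twice, or a cycle, with shorter closed walks attached at its vertices. Induction gives (9) for $x=y$. A walk between distinct agents is a path of length at least $\rho$ with closed walks attached, which gives (9) in general.

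For (10), we first prove a moment bound. Fix a bounded set of root vertices. Let

$$
V=\sum_\gamma c_\gamma\prod_{l=1}^k(g_{e_l}-p),
$$

where the coefficients are deterministic and bounded, and $\gamma=(e_1,\dots,e_k)$ ranges over sequences of pairs forming a graph in which every component contains a root. Put $m=\lfloor1/\alpha\rfloor$. We claim that $V\prec d^{k/2}$. We also claim that $V\prec d^{k/2}N^{-1/2}$ if every $\gamma$ contains a path of length greater than $m$ between two roots.

In an even moment of $V$, only tuples $(\gamma_1,\gamma_2,\dots)$ in which every pair occurs at least twice contribute. There are boundedly many isomorphism types. A type with $n_0$ non-root vertices and $n_1$ distinct pairs contributes $O(N^{n_0}p^{n_1})$.

Let $j_a^+$ count the distinct pairs of $\gamma_a$ absent from its predecessors. Let $c_a^+\ge0$ be this number minus the number of new non-root vertices. Define $j_a^-,c_a^-$ using the reverse order. Then

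$$
(N^{n_0}p^{n_1})^2=\prod_a d^{\,j_a^++j_a^-}N^{-c_a^+-c_a^-}.
$$

A pair counted in both orders occurs at least twice within $\gamma_a$, so $j_a^++j_a^-\le k$. Each factor is therefore at most $d^k$, which proves the first part of the claim.

If $c_a^++c_a^-\ge1$, the factor is at most $d^k/N$. Otherwise, in either order, the new pairs form a tree once the old vertices are contracted to a point. No new pair then lies on a path between roots. Under the extra hypothesis, the factor is at most $d^{k-m-1}\le d^k/N$. This proves the second part.

Now expand $[B^k]_{xy}$ by (2). Each sequence that occurs forms a connected graph containing $x$ and $y$. Those in which $x$ and $y$ are more than $m$ apart contribute $\prec d^{k/2}N^{-1/2}$.

Group the other sequences according to a chosen shortest path $\pi$, of length $l\le m$, and factor out $\prod_{e\in\pi}(g_e-p)$. By the claim, with the vertices of $\pi$ as roots, the remaining factor is $\prec d^{(k-l)/2}$. Also, by the path count and (3),

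$$
\sum_{\pi}\prod_{e\in\pi}(g_e+p)\prec\mathbf 1\{\rho\le l\}+d^l/N.
$$

Since $d^l=O(N)$, (10) follows. ∎

**Lemma 6.** *Fix $k\ge1$ and $c>0$, and let $t\ge N^c$ be an integer with $td^k\le N^{1-c}$. W.o.p., for every set of at most $t$ agents, all paths of length at most $k$ with both ends in the set lie in a subgraph with $O(t)$ links.*

*Proof:* Pad the set to size $t$, and start with the empty graph on it. While one of the paths is not covered, add an uncovered segment of it whose ends are in the current graph and whose interior is new. Each step adds at most $k$ links, and one more link than vertices.

If $h=Ct$ steps occur, $G$ has a subgraph with $v\le t+(k-1)h$ vertices and $v+h-t$ links. For each $v$, the expected number of such subgraphs is at most

$$
(3N/v)^v(2vp)^{v+h-t}\le(6d)^{kt}\big[(6d)^{k-1}2khp\big]^{h-t}.
$$

The bracket is $O(N^{-c})$. For a large constant $C$, the bound is below $N^{-t}$. ∎

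We record some consequences. Let $Q=G+\sqrt d\,I$. By (3) and (9), $|M|\prec Q$ and $[Q^k]_{xy}\prec d^{(k-\rho)/2}+d^k/N$. Conversely, $[Q^k]_{xy}\ge d^{(k-\rho)/2}$ when $\rho\le k$. Thus (10) gives $|B^k|\prec d^{(k-m)/2}Q^m+d^{k/2}N^{-1/2}J$, with $m=\lfloor1/\alpha\rfloor$. As $Q$ has row sums $O(d)$, for fixed $l,l'\ge0$,

$$
\big[Q^l|B^k|Q^{l'}\big]_{xy}\prec d^{(k+l+l'-\rho(x,y))/2}+d^{k/2+l+l'}N^{-1/2}. \tag{11}
$$

Split $M^r\mathbf 1_{\{u\}}=\phi_u+\chi_u$, with $\phi_u$ supported at distance exactly $r$ from $u$, and $\chi_u$ supported on $\mathcal B(u,r-1)$. Then $\phi_u(x)$ counts shortest paths from $u$ to $x$, and

$$
\phi_u(x)\prec1,\qquad|\chi_u|\prec\sqrt d\,Q^{r-1}\mathbf 1_{\{u\}}. \tag{12}
$$

If $\phi_u(x)\ge2$, two shortest paths separate and rejoin, forming a cycle of length $2l$ with $2\le l\le r$. By Lemma 5, the number of such $x$ is $\prec\sum_l d^{r-l}(1+d^{2l}/N)\prec d^{r-1}$. So $\phi_u$ differs from the indicator of $\mathcal B(u,r)$ at $\prec d^{r-1}$ agents. Since $M^r$ has row sums $d^r$, (12) now gives $|\mathcal B(u,r)|=(1+o(1))d^r$.

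The groups are independent of $G$. By Chernoff's bound, w.o.p. every agent lies in at most $\ln N$ groups, and

$$
|S_v|=(1+o(1))s,\qquad|S_v\cap X_a|=(1+o(1))b, \tag{13}
$$

$$
|\Omega\cap\mathcal B(v,r-1)|\prec1,\qquad|\{i\in S_v:\phi_v(i)\ne1\}|\prec1, \tag{14}
$$

$$
|S_v\cap\mathcal B(x,k)|\prec1+\xi d^{\lfloor(r+k-\rho(v,x))/2\rfloor}+sd^k/N. \tag{15}
$$

For (15), we bounded the intersection of the two balls by counting walks from $v$ to $x$ with (9). In particular, $|S_u\cap S_v|\prec sL^{-100}$ for $u\ne v$.

## Appendix D: Proof of Lemma 1

Write $A=(1-\omega)I+\omega\Lambda$, where $\Lambda=\eta(I-\mathcal L/d_{\max})$. The eigenvalue of $\Lambda$ on $\mathbf 1$ is $\eta$. By (3), all others satisfy $|x|\prec\eta/\sqrt d$. Let $m=\lfloor1/\omega\rfloor$, and form the increments

$$
\boldsymbol u_t=(\boldsymbol y_{mt}-\boldsymbol y_{m(t-1)})/(\mu\sqrt m),\qquad 1\le t\le n'=\lfloor n/m\rfloor\asymp n\omega.
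$$

Along an eigenvector with eigenvalue $x$, these are the increments of a scalar autoregression started at zero. Its coefficient and innovation variance are

$$
a(x)=(1-\omega+\omega x)^m,\qquad V(x)=\frac1m\sum_{l=0}^{m-1}(1-\omega+\omega x)^{2l}\le1.
$$

For $j\ge1$, direct calculation shows that the covariance of the increments at times $t+j$ and $t$ is

$$
F_j(x)-V\frac{1-a}{1+a}\,a^{2t+j-2},\qquad\text{where}\quad F_j(x)=-V\frac{1-a}{1+a}\,a^{j-1}.
$$

W.o.p., $-1/3\le a<1$ for every eigenvalue. The transient terms then sum to $O(1)$ over $t$. The filter from innovations to increments has $\ell_1$ norm at most $3$, so the stacked increments have covariance of norm at most $9$.

Let $\hat C_j$ be the empirical lag-$j$ covariance of $[\boldsymbol u_t]_\Omega$. Then $f^T\hat C_jg$ is a quadratic form in standard Gaussian variables, whose matrix $H$ has norm $O(1/n')$ and rank $O(n')$. The Hanson–Wright inequality [15] bounds the probability of a deviation $t$ from the mean by $2\exp(-c\min\{t^2/\|H\|_F^2,t/\|H\|\})$. Hence

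$$
|f^T(\hat C_j-[F_j(\Lambda)]_\Omega)g|\prec(n\omega)^{-1/2}.
$$

Uniformly in $\omega$, we have $0\le a(0)\le e^{-1/2}$, $a'(0)\ge1/(2e)$ and $V(0)\ge e^{-2}$. The derivatives of $a$ and $V$ of any fixed order are uniformly bounded on $|x|\le1/4$.

The functions $F_1(x)(a(x)-a(0))^l$, $0\le l<2m_0$, lie in the span of $F_1,\dots,F_{2m_0}$. Their Taylor coefficients at zero form a bounded triangular matrix with diagonal bounded away from zero. There are therefore known, uniformly bounded constants $c_j$ with

$$
\Big|\sum_{j=1}^{2m_0}c_jF_j(x)-(\eta-x)^k\Big|=O(|x|^{2m_0}),\qquad|x|\le1/4.
$$

Set $\hat P_k=\sum_jc_j(\hat C_j-F_j(\eta)J/N)$. The subtraction removes the eigenvector $\mathbf 1$. Since $\eta I-\Lambda=\eta\mathcal L/d_{\max}$, the lemma follows. ∎

## Appendix E: Proof of Lemma 2

For $i,j\in\Omega$, the distance $\rho(i,j)$ is the first $k$ with $[\mathcal L^k]_{ij}\ne0$. So all such distances up to $2r$ are known, as are the signatures of the observed agents. It remains to find the signatures of the hidden agents.

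*Step 1: A computable kernel.* Let $W$ be the block of $G$ with rows in $\Omega$ and columns in $\Omega'$. Put $N_0=N-K$ and $d_0=N_0p$. Let $M_0,B_0$ be the matrices (2) of the hidden graph. Let the diagonal matrix $E$ count the observed neighbors of each hidden agent, so that $d_0I-\mathcal L_{\Omega'}=M_0-E$. Define

$$
T=W\big((M_0-E)^{2r-2}-d_0^{2r-2}J/N_0\big)W^T.
$$

Splitting walks at their visits to $\Omega$ shows that $[\mathcal L^{k+2}]_\Omega$ equals $W(\mathcal L_{\Omega'})^kW^T$ plus a polynomial in $\mathcal L_\Omega$ and the matrices $W(\mathcal L_{\Omega'})^lW^T$, $l<k$. Also, $W\mathbf 1=\mathcal L_\Omega\mathbf 1$. Hence the observer can compute $T$.

For $R\subset\Omega$, write $R_a=R\cap X_a$, and define a function on the hidden agents by

$$
\psi_R=\big(M_0^{2r-2}-d_0^{2r-2}J/N_0\big)W^T\mathbf 1_R=B_0^{2r-2}(I-J/N_0)(W-pJ)^T\mathbf 1_R.
$$

It sums to zero, and depends only on the hidden graph and the rows of $W$ in $R$. By (3), w.o.p. $p\|\psi_R\|^2\le Ls\sigma^2$ whenever $|R|\le2s$.

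Let $\ell=2r-1$ if $2r\alpha<1$, and $\ell=2r-2$ otherwise. In both cases $sd^\ell=O(N)$. In the second case $\sigma$ is bounded below, so (6) gives $\sqrt d=O(sL^{-50})$.

Fix $\tau\in\{s/L^2,s/L^4\}$. For $j\in\Omega$, call group $a$ *clean* for $(R,j)$ if

$$
j\notin X_a,\qquad R_a\cap\mathcal B(j,\ell)=\emptyset,\qquad|R_a\cap\mathcal B(j,2r-1)|\le\tau/L.
$$

Let $\Phi_\tau(R)$ be the set of $j\in\Omega$ for which some clean group satisfies $\sum_{i\in R_a}T_{ij}\ge\tau$. The observer can compute this set.

Below, $x\sim j$ ranges over the hidden neighbors of $j$. Let $\nu(i,x)$ be the number of shortest paths from $i$ to $x$ with hidden interior if $\rho(i,x)=2r-1$, and zero otherwise. By Lemma 5, $\nu(i,x)\prec1$. For $|R|\le2s$, a clean group $a$ and $x\sim j$, we claim that

$$
\Big|\sum_{i\in R_a}T_{ij}-\sum_{x'\sim j}\psi_{R_a}(x')\Big|\prec\tau/L, \tag{16}
$$

$$
\Big|\psi_{R_a}(x)-\sum_{i\in R_a}\nu(i,x)\Big|\prec sL^{-50}\big(1+|R\cap\mathcal B(x,2r-2)|\big). \tag{17}
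$$

The difference in (16) consists of the terms containing $E$. They vanish unless $r\ge2$ and $\rho(i,j)=2r-1$. Each such $i$ contributes $\prec1$, by Lemma 5 and (14).

In (17), the term with $J$ contributes $O(d^{2r-1}/N)$ for each $i$. Apart from this, an agent $i$ with $\rho(i,x)\ge2r-1$ contributes exactly $\nu(i,x)$. The only other possibility is $\rho(i,x)=\ell=2r-2$, and then its contribution is $\prec[Q^{2r-1}]_{ix}\prec\sqrt d$. This proves both claims.

*Step 2: Concentration for all subsets.* Call $x$ *heavy* for $R_a$ if $|\psi_{R_a}(x)|>\tau/L$. Call $j$ *regular* for $R$ if, for every $a$ with $j\notin X_a$:

- $j$ has at most $\ln^4N$ heavy neighbors;
- the sum of $\psi_{R_a}$ over its other hidden neighbors is at most $\tau/4$ in absolute value.

For hidden $v$, let $S_v^0$ be the set of $i\in\Omega$ joined to $v$ by a path of length at most $r$ with hidden interior. We claim that w.o.p., for every $R$ with $|R|\le2s$, the number of irregular agents is at most

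$$
\min\big\{|R|,\ \min_v|R\triangle S_v^0|\big\}\big/\ln N. \tag{18}
$$

Fix $a$. Condition on the groups, the hidden graph and the rows of $W$ in $X_a$. This fixes every $\psi_{R_a}$ and every $S_v^0\cap X_a$, while the other rows remain independent. By (6), we may assume that $\Upsilon=p\|\psi_{R_a}\|^2\le\tau^2L^{-90}$.

The expected number of heavy neighbors of $j$ is at most $\Upsilon L^2/\tau^2\le1$. The sum over the other neighbors has terms at most $\tau/L$ in size and variance at most $\Upsilon$. Since $\psi_{R_a}$ sums to zero, the mean of that sum is at most $\Upsilon L/\tau\le\tau/8$ in size. The binomial tail bound and Bernstein's inequality show that each $j\notin X_a$ fails the conditions for $a$ with probability at most $e^{-\ln^4N}$, independently.

There are at most $N^k$ sets $R_a$ differing in exactly $k$ elements from a given one of the sets $\emptyset$ and $S_v^0\cap X_a$. Put $h=\lfloor k/\ln^2N\rfloor+1$. The probability that one of them has $h$ failures is at most

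$$
N^k\big(Ne^{-\ln^4N}\big)^h\le e^{-(\ln^4N)/2}.
$$

Take a union bound over $a,v,k$. Summing the failures over $a$ gives (18), because each agent lies in at most $\ln N$ groups.

*Step 3: Signatures are stable.* Call $S\subset\Omega$ *stable* if $s/2\le|S|\le2s$ and, for both values of $\tau$,

$$
|\Phi_\tau(R)\triangle S|\le\tfrac14|S\setminus R|+\sqrt L\qquad\text{for all }R\subset S\text{ with }|R|\ge\tau L^{3/2}. \tag{19}
$$

For hidden $v$, put $S_v^*=S_v^0\setminus\mathcal B(v,r-1)$. A member of $S_v\setminus S_v^*$ is within distance $r-1$ of some member of $\Omega\cap\mathcal B(v,r-1)$. By (14), $|S_v\setminus S_v^*|\prec1$. We show that $S_v^*$ is stable.

Let $R\subset S_v^*$ be as in (19). By (18), the irregular agents and the members of $S_v\setminus S_v^*$ use only a vanishing fraction of the allowance in (19), so we disregard them. From (15),

$$
\begin{aligned}
&|S_v\cap\mathcal B(x,2r-2)|\prec1&&\text{if }\rho(v,x)\ge r-1,\\
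&|S_v\cap\mathcal B(x,\ell)|\prec1,\quad|S_v\cap\mathcal B(x,2r-1)|\prec sL^{-100}&&\text{if }\rho(v,x)\ge r.
\end{aligned}\tag{20}
$$

If $j\notin S_v$, all its neighbors are at distance at least $r$ from $v$. By (17) and (20), none is heavy for a clean group. Regularity and (16) give $j\notin\Phi_\tau(R)$.

Now let $j\in S_v^*$, and suppose that some clean group has $|R_a|\ge\tau\sqrt L$. Let $x^*$ be the neighbor of $j$ on a path of length $r$ to $v$ with hidden interior. By (20), all but $\prec1$ members $i$ of $R_a$ have $\rho(i,x^*)\ge2r-1$. For these, the route through $v$ shows that $\nu(i,x^*)\ge1$. So (17) gives $\psi_{R_a}(x^*)\ge\tau\sqrt L/2$. It also shows that $\psi_{R_a}$ is positive at every heavy neighbor of $j$. Hence $j\in\Phi_\tau(R)$.

It remains to find such a group. The third condition for cleanliness always holds, by (20).

- If $|R|\ge s/2$, only $\prec1$ groups are unclean for $j$, and they contain $\prec s/L$ members of $R$. So some clean group has $|R_a|\ge s/(3L)\ge\tau\sqrt L$.
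- If $|R|<s/2$, take a group with $|R_a|\ge|R|/L\ge\tau\sqrt L$. By (13) and (20), it is unclean for only $\prec s/L$ agents of $S_v^*$. This is within the allowance, since $|S_v^*\setminus R|\ge s/3$.

*Step 4: Every stable set meets a signature.* Let $S$ be stable, and take $\tau=s/L^2$. By (18) and (19), $\Phi_\tau(S)$ contains a set $\mathcal J$ of $\lceil s/4\rceil$ regular agents. By (16), each $j\in\mathcal J$ has a clean group $a$ and a hidden neighbor $x_j$ with $\psi_{S\cap X_a}(x_j)\ge\tau/(2\ln^4N)$.

We first show that

$$
\sum_{j\in\mathcal J}|S\cap\mathcal B(x_j,2r-2)|\prec s. \tag{21}
$$

For $r=1$, the sum is zero. Otherwise, apply Lemma 6 to $S\cup\{x_j:j\in\mathcal J\}$ with $k=2r-2$, and add the links $x_jj$. This gives $O(s)$ links. Each pair $(i,j)$ counted in (21) is joined along these links by a walk of length at most $2r-1$. Some link $yy'$ of the walk has $\rho(i,y)\le r-1$ and $\rho(y',j)\le r-1$. By (14), each link serves $\prec1$ pairs, which proves (21).

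By (17) and (21), we can choose $\mathcal J'\subset\mathcal J$ of size $t=L^{10}$ such that each set $D_j=\{i\in S:\nu(i,x_j)>0\}$, $j\in\mathcal J'$, satisfies $s/L^2\prec|D_j|$. Keep each member of $S$ with probability $t/s$. By Chernoff's bound, some outcome $S'$ satisfies, for all $j\in\mathcal J'$ and all $v$,

$$
|S'|\le4t,\qquad t/L^2\prec|S'\cap D_j|,\qquad|S'\cap S_v|\le2(t/s)|S\cap S_v|+\ln^2N.
$$

Apply Lemma 6 to $S'\cup\{x_j:j\in\mathcal J'\}$ with $k=2r-1$, and again add the links $x_jj$. This gives $O(t)$ links. Each pair $(i,j)$ with $j\in\mathcal J'$ and $i\in S'\cap D_j$ is joined along them by a walk of length $2r$ with hidden interior. Its midpoint $v$ satisfies $i\in S_v$.

The link leaving $v$ toward $j$ determines $j$ up to $\prec1$ choices, by (14). Thus only $\prec t$ pairs $(v,j)$ occur. Counting the pairs $(i,j)$ gives

$$
t^2/L^2\prec t\max_{v\in\Omega'}|S'\cap S_v|.
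$$

It follows that $s/L^2\prec|S\cap S_v|$ for some hidden $v$. In particular, $|S\cap S_v^*|\ge sL^{-5/2}$.

*Step 5: Conclusion.* Apply (19), with $\tau=s/L^4$ and $R=S\cap S_v^*$, to both stable sets $S$ and $S_v^*$. Adding the two inequalities gives

$$
|S\triangle S_v^*|\le\tfrac14|S\triangle S_v^*|+2\sqrt L,
$$

so $|S\triangle S_v^*|\le3\sqrt L$. By (13) and (15), distinct sets $S_v^*$ differ in at least $s$ elements. The stable sets therefore form well-separated clusters, exactly one for each hidden agent. The observer lists all stable sets and picks one from each cluster. ∎

## Appendix F: Proof of Lemma 3

Let $\tilde Z_a=b^{-2}\mathbf 1_{X_{2a-1}}^TC\,\mathbf 1_{X_{2a}}$, where $C_{xy}=\phi_u(x)[B^{2r+1}]_{xy}\phi_v(y)$. By (14), $\tilde Z_a=Z_a(u,v)$ for all but $\prec1$ indices. We work with the unconditioned groups, so that the $\tilde Z_a$ are independent given $G$.

*Non-links.* Suppose that $\rho(u,v)\ge2$. We show that $\mathbb E[|\tilde Z_a|\mid G]\prec L^{-10}$. Write the two group indicators as $q\mathbf 1+\zeta$ and $q\mathbf 1+\zeta'$. This splits $\tilde Z_a$ into a constant term, two linear terms and a bilinear term.

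The constant term is $d^{-2r}\phi_u^TB^{2r+1}\phi_v$. Substitute $\phi_u=M^r\mathbf 1_{\{u\}}-\chi_u$, do the same for $v$, and use $BM=B^2$. By (12), the four resulting terms are controlled by the $(u,v)$ entries of

$$
|B^{4r+1}|,\quad\sqrt d\,Q^{r-1}|B^{3r+1}|,\quad\sqrt d\,|B^{3r+1}|Q^{r-1},\quad d\,Q^{r-1}|B^{2r+1}|Q^{r-1}.
$$

By (11), each is $\prec d^{2r-1/2}+d^{3r-1/2}N^{-1/2}$. So the constant term is $\prec d^{-1/2}+(d^{2r-1}/N)^{1/2}$.

For the other terms, we use an elementary bound. If a vector $c$ has at most $n_1+n_2$ nonzero entries, each at most $h$ in size, the smaller of the first and second moment estimates gives

$$
\mathbb E|\zeta^Tc|=O\big(h(qn_1+\sqrt{qn_2})\big). \tag{22}
$$

For a matrix $c$, the same bound holds for $\zeta^Tc\,\zeta'$ with $q^2$ in place of $q$.

One linear term is $b^{-1}\zeta^Tc$, where $c_x=d^{-r}\phi_u(x)[B^{2r+1}\phi_v]_x$. The other is symmetric. The same substitution and (11) give

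$$
|c_x|\prec d^{(r+1-\rho(x,v))/2}+\sigma.
$$

A part of $c$ has $O(d^r)$ entries of size $\prec1+\sigma$, and contributes $\prec(1+\sigma)/\sqrt b$. Split the rest according to $k=\rho(x,v)\le r$. By (9), level $k$ has $\prec d^{(r+k-2)/2}+d^{r+k}/N$ entries, each of size $\prec d^{(r+1-k)/2}$. By (22), it contributes

$$
\prec d^{-1/2}+\big(d^{r+1}/(Nb)\big)^{1/2}\le d^{-1/2}+\sigma/\sqrt b.
$$

The bilinear term is $b^{-2}\zeta^TC\zeta'$. By (10),

$$
|C_{xy}|\prec d^{(2r+1-\rho(x,y))/2}+\sqrt d\,\sigma.
$$

A part of $C$ has $O(d^{2r})$ entries of size $\prec1+\sqrt d\,\sigma$, and contributes $\prec(1+\sqrt d\,\sigma)/b$. Split the rest according to $k=\rho(x,y)\le2r$. Level $k$ has at most $[G^{2r+k}]_{uv}\prec d^{(2r+k-2)/2}+d^{2r+k}/N$ entries, each of size $\prec d^{(2r+1-k)/2}$. It contributes $\prec d^{-1/2}+\sqrt d\,\sigma/b$.

By (6), all these bounds are $\prec L^{-10}$. Markov's inequality and independence show that w.o.p. $|\tilde Z_a|\le1/4$ for at least $90\%$ of the indices.

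*Links.* Suppose that $e=\{u,v\}$ is a link, and use a prime for quantities computed in $G-e$. The law of $G-e$ is that of $G$ given $g_e=0$, so the preceding conclusion applies to $\tilde Z_a'$.

By (14), for all but $\prec1$ indices $a$, both groups avoid $\mathcal B(u,r-1)\cup\mathcal B(v,r-1)$, and $\phi_u,\phi_v$ coincide on them with the indicators of $S_u,S_v$. On such groups, deleting $e$ changes neither $\phi_u$ nor $\phi_v$. We have

$$
B^{2r+1}-B'^{\,2r+1}=-\sum_{k=0}^{2r}M^kz_ez_e^TM'^{\,2r-k}.
$$

In an entry $(i,j)$ with $i,j$ in these groups, only the term $k=r$ can be nonzero. It equals $(\phi_u(i)-\phi_v(i))(\phi_v(j)-\phi_u(j))$. Therefore

$$
\tilde Z_a-\tilde Z_a'=b^{-2}\,|(S_u\setminus S_v)\cap X_{2a-1}|\;|(S_v\setminus S_u)\cap X_{2a}|=1+o(1),
$$

by (13) and $|S_u\cap S_v|=o(b)$. ∎

## References

[1] V. Matta and A. H. Sayed, "Consistent tomography under partial observations over adaptive networks," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, pp. 622–646, 2019. arXiv:1707.06444.

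[2] A. Santos, V. Matta, and A. H. Sayed, "Local tomography of large networks under the low-observability regime," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, pp. 587–613, 2020.

[3] V. Matta, A. Santos, and A. H. Sayed, "Graph learning over partially observed diffusion networks: Role of degree concentration," arXiv:1904.02963.

[4] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, vol. 108, no. 11, pp. 2049–2066, 2020.

[5] Y. Chen, Z. Wang, and X. Shen, "An unbiased symmetric matrix estimator for topology inference under partial observability," arXiv:2203.15500.

[6] E. Blåsten, H. Isozaki, M. Lassas, and J. Lu, "Inverse problems for discrete heat equations and random walks for a class of graphs," arXiv:2107.00494.

[7] M. Tyloo, "Network reconstruction in consensus algorithms with hidden agents," arXiv:2604.05709.

[8] A. Anandkumar, A. Hassidim, and J. Kelner, "Topology discovery of sparse random graphs with few participants," *Random Structures & Algorithms*, vol. 43, no. 1, pp. 16–48, 2013.

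[9] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544.

[10] S. Chen, Z. Song, R. Tao, and R. Zhang, "Symmetric sparse Boolean matrix factorization and applications," arXiv:2102.01570.

[11] A. Göbel, J. Ruff, and L. Schiller, "Robust algorithms for finding cliques in random intersection graphs via sum-of-squares," arXiv:2511.20376.

[12] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems*, vol. 17, pp. 1435–1444, 2001.

[13] S. Shelah and J. Spencer, "Zero-one laws for sparse random graphs," *J. Amer. Math. Soc.*, vol. 1, pp. 97–115, 1988.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.
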